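\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{examp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathbf{h}}

\begin{document}
\title{Multi-Server Coded Caching: The Full Tradeoff with $K-1$ Servers and New Optimal Low Memory Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the delivery time of a finite-field linear network in general position, with $L$ servers, $N$ files, and $K>L$ users whose caches hold $M$ files each. For $K=N$ distinct requests, Shariatpanahi and Khalaj found the optimum at the single point $M=1/N$ when $L$ divides $N-1$. For $L=K-1$ we determine the optimum for every $N\ge2$ and every $M$, both when repeated requests are allowed and when they are not. For $K=N$ distinct requests and every $L\le N-2$, we determine it for all $M\le 1/(N-1)$. This extends to $N\le K<N+L$ and $M\le N/(K(N-1))$ when every file is requested. The converses cover arbitrary placement and delivery, and they show that distinct requests need not be the worst case. Finally, for $K=N$ distinct requests in a random network over $\F_{2^m}$, a cache of size $(N-L)^2/N$ achieves delivery time $1+o(1)$ with high probability as $m\to\infty$.
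\end{abstract}

\section{Introduction}
In coded caching \cite{MN}, caches filled in advance allow one transmission to help several users who want different files. With a single server, the exact memory-rate tradeoff is known for two users \cite{MN,Tian}, and on some intervals for more users. When caches are small and $K\ge N$, it pays to store sums of pieces of different files. The scheme of \cite{Chen} is optimal for $M\le 1/K$. The scheme of G\'omez-Vilardeb\'o \cite{GV} is optimal up to $M=N/(K(N-1))$ when $N\le K\le 2N-1$ \cite{GV,KRJ}.

With $L$ servers connected to the users by a linear network, the scheme of \cite{SMK} achieves delivery time
\begin{equation}\label{eq:smk}
\frac{K-t}{\min(K,L+t)},\qquad t=KM/N\in\{0,\dots,K\}.
\end{equation}
This is optimal under uncoded placement and one-shot linear delivery \cite{LBE}. Without these restrictions much less is known. The closest work is that of Shariatpanahi and Khalaj \cite{SK}. For $K=N$ distinct requests and $M=1/N$, they proved that the optimum is $(N-1)/L$ if $L$ divides $N-1$, and they also settled $(N,L)=(4,2)$ and $(5,3)$. The recent paper \cite{KRJ26} concerns a different model, with non-interacting servers that hold separate libraries.

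This paper strengthens both theorems of \cite{SK}. For $L=K-1$, Theorem~\ref{thm:full} replaces their single point by the entire tradeoff, for any library size $N\ge2$. Theorem~\ref{thm:seg} removes the divisibility condition, allows up to $N+L-1$ users when every file is requested, and gives a second optimal segment when $L\le N-2$. For $K=N$ distinct requests, Theorem~\ref{thm:near} determines the optimum within a factor $1+\frac1{L(L+2)}$ up to $M=1/(L+1)$. Theorem~\ref{thm:rand} is an achievability result for random networks over large binary extension fields. It uses a placement whose coding coefficients are fixed only after the requests are known. Section~\ref{sec:model} gives the model, Section~\ref{sec:main} treats the four parameter ranges in turn, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
We use the linear network of \cite{SMK,SK} over a finite field $\F=\F_q$. The $L$ servers know $N\ge2$ independent files $W_1,\dots,W_N$, each uniform on $\F^F$. When they send $\mathbf x\in\F^L$, user $k\in[K]=\{1,\dots,K\}$ receives
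\begin{equation}
y_k=\h_k^{\mathsf T}\mathbf x .
\end{equation}
The vectors $\h_k\in\F^L$ are fixed and known to everyone. We assume that $K>L$ and that the network is in \emph{general position}, meaning that any $L$ of the $\h_k$ are linearly independent. Independent uniform coefficients, as in \cite{SMK}, have this property with probability $1-O(1/q)$.

In the placement phase, user $k$ stores a function $Z_k$ of the library. In the delivery phase the requests $\mathbf d\in[N]^K$ are announced and the servers send a block $X$. User $k$ must recover $W_{d_k}$ from $Z_k$ and its received block $Y_k$. We measure lengths and entropies in files, and time in units of $F$ channel uses.

For $1\le D\le\min(K,N)$, call $(M,T)$ \emph{$D$-achievable} if there are schemes with $F\to\infty$, $H(Z_k)\le M+o(1)$ and time at most $T+o(1)$, whose error probability vanishes for every $\mathbf d$ with at least $D$ different entries. Let $T_D^*(M)$ be the least such $T$. Thus $D=K$ is the distinct-request model of \cite{SK}, $D=N$ means that every file is requested, and $D=1$ allows all requests.

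By memory sharing, $T_D^*$ is convex. The point $(N,0)$ is always achievable. So is $(0,K/L)$, by zero-forcing to each of the $K$ cyclic intervals of $L$ users. A block of $e$ channel uses is one use of the same network over $\F_{q^e}$, so in the proofs of Theorems~\ref{thm:full}--\ref{thm:near} we may assume that the field is as large as needed.

\section{The Low Memory Regime}\label{sec:main}
Following \cite{SK}, we describe most schemes by a \emph{delivery table}. A row of the table assigns messages of equal length, its \emph{entries}, to some of the users. We call a row \emph{balanced} if its entries sum to zero.

\subsection{Problem Parameters: $L=K-1$, Any $N$ and $M$}

\begin{examp}
Let $K=3$, $L=2$, $N=4$ and $M=2/3$, with distinct requests. Split $W_n$ into $W_n^1,W_n^2,W_n^3$, fix distinct $\theta_1,\dots,\theta_4\in\F$, and let user $k$ store $\sum_nW_n^k$ and $\sum_n\theta_nW_n^k$. If $\mathbf d=(1,2,3)$, user $k$ eliminates $W_4^k$ and obtains $\sum_{n\le3}\beta_nW_n^k$, where $\beta_n=\theta_n-\theta_4$. It is then enough to deliver this table.
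\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
Row&User 1&User 2&User 3\\\hline
1&$-\beta_2W_2^1-\beta_3W_3^1$&$\beta_2W_2^1$&$\beta_3W_3^1$\\\hline
2&$\beta_1W_1^2$&$-\beta_1W_1^2-\beta_3W_3^2$&$\beta_3W_3^2$\\\hline
3&$\beta_1W_1^3$&$\beta_2W_2^3$&$-\beta_1W_1^3-\beta_2W_2^3$\\\hline
\end{tabular}
\end{center}
Each row is balanced and takes time $1/3$ by Lemma~\ref{lem:row} below. Hence $T=1$, whereas memory sharing in \eqref{eq:smk} gives $13/12$.
\end{examp}

When $L=K-1$, this is the only kind of coded placement that is needed.

\begin{thm}\label{thm:full}
Let $L=K-1$, $2\le D\le\min(K,N)$, $u=D-1$ and $0\le M\le N$. If $LN\le(K+L)u$, then
\begin{equation}\label{eq:A}
T_D^*(M)=\max\left\{\frac KL\Big(1-\frac M{N-u}\Big),\ 1+\frac{N-u-KM}{Ku},\ 1-\frac MN\right\}.
\end{equation}
If $LN\ge(K+L)u$, then
\begin{equation}\label{eq:B}
T_D^*(M)=\max\left\{\frac KL-\frac{(K+L)M}{LN},\ 1-\frac MN\right\}.
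\end{equation}
Moreover, $T_1^*=T_2^*$.
\end{thm}

The proof uses three lemmas, which we state for every $L<K$. The first turns Examples 3 and 4 of \cite{SK} into a general rule.

\begin{lem}\label{lem:row}
A balanced row with $s\ge L+1$ entries of length $\ell$ can be delivered in time $(s-1)\ell/L$.
\end{lem}
\begin{proof}
It suffices to deliver entries $\mathbf e_k\in\F^L$ in $s-1$ channel uses. Label one user of the row by $*$, and the others by the residues modulo $s-1$. For each residue $t$, let $S_t=\{t,\dots,t+L-1\}$. A user $k\ne *$ belongs to exactly $L$ of these sets. By general position there are unique scalars $\mu_k(t)$ with
\[
\mathbf e_k=\sum_{t:\,k\in S_t}\mu_k(t)\,\h_t .
\]
For $k\in S_t$, let $\mathbf w_{k,t}\ne0$ be orthogonal to $\h_j$ for all $j\in S_t\setminus\{k\}$. By general position it is orthogonal to neither $\h_k$ nor $\h_*$. In channel use $t$, send
\[
\mathbf x(t)=\sum_{k\in S_t}\mu_k(t)\frac{\mathbf w_{k,t}}{\h_*^{\mathsf T}\mathbf w_{k,t}} .
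\]
Each $k\in S_t$ receives a known nonzero multiple of $\mu_k(t)$, so every $k\ne*$ recovers $\mathbf e_k$. User $*$ receives $y_*(t)=\sum_{k\in S_t}\mu_k(t)$ and computes $-\sum_ty_*(t)\h_t=-\sum_{k\ne*}\mathbf e_k=\mathbf e_*$.
\end{proof}

Suppose that a table has $R$ balanced rows, each with at least $L+1$ entries, and $E$ entries in total, each of length $1/P$. Lemma~\ref{lem:row} delivers it in time
\begin{equation}\label{eq:count}
T=\frac{E-R}{LP}.
\end{equation}

The next placement is that of \cite{Chen} when $D=N$. Storing MDS parities across files is an idea from \cite{TC}.

\begin{lem}\label{lem:mds}
The pair $\big(\frac{N-D+1}{K},\frac{K-1}{L}\big)$ is $D$-achievable.
\end{lem}
\begin{proof}
Split $W_n$ into $W_n^1,\dots,W_n^K$ and fix distinct $\theta_1,\dots,\theta_N\in\F$. User $k$ stores $\sum_n\theta_n^iW_n^k$ for $i=0,\dots,N-D$.

Given $\mathbf d$, let $f(x)$ be the product of $x-\theta_n$ over the files $n$ that nobody requests. Then $\deg f\le N-D$, and $f(\theta_n)\ne0$ exactly for the requested files. Choose nonzero $\beta_1,\dots,\beta_K$ with $\sum_{j:d_j=n}\beta_j=f(\theta_n)$ for every requested $n$. From its cache, user $k$ can compute
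\[
z_k=\sum_nf(\theta_n)W_n^k=\sum_j\beta_jW_{d_j}^k .
\]
In row $k$, give each user $j$ the entry $\beta_jW^k_{d_j}$, and subtract $z_k$ from the entry of user $k$. These $K$ rows are balanced and let every user decode. Now apply \eqref{eq:count} with $E=K^2$ and $R=P=K$.
\end{proof}

The converse uses the fact that the outputs of any $L$ users determine $X$, as in the compound broadcast bound of \cite{WSK}. We combine this with the amount that a cache reveals about a single file. Inequality \eqref{eq:c2} is a multi-server analogue of the bound in \cite{KRJ}, and follows from that bound when $K=N$.

\begin{lem}\label{lem:conv}
Let $r=K-L$, $r<D\le\min(K,N)$ and $u=D-r$. If $(M,T)$ is $D$-achievable, there is $a\in[0,M/N]$ such that $T\ge1-a$ and
\begin{equation}\label{eq:c1}
LT\ge K-La-\frac{rK}{N-u}(M-ua).
\end{equation}
If $D=N$, then also
\begin{equation}\label{eq:c2}
LT\ge K-\frac1K-(K-1)M .
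\end{equation}
\end{lem}
\begin{proof}
We omit terms that vanish as $F\to\infty$, including those from Fano's inequality. Put $a_{k,n}=I(Z_k;W_n)$, let $a$ be the average of these $KN$ numbers, and pass to a subsequence along which $a$ converges. Since the files are independent, every $U\subseteq[N]$ satisfies
\begin{equation}\label{eq:cache}
H(Z_k|W_U)\le M-\sum_{n\in U}a_{k,n}.
\end{equation}
Taking $U=[N]$ gives $a\le M/N$.

Note that $1\le u\le L$. Choose uniformly at random a set $S$ of $L$ users, a set $U$ of $u$ files, a map from $S$ onto $U$, and an injective map from the other $r$ users into $[N]\setminus U$. Let $V$ be the image of the last map. The two maps define a request vector with exactly $D$ different entries. Entropies are computed for a fixed choice, and $\E$ averages over the choices.

For $k\in S$, decodability gives
\[
0\le H(Y_k|W_{d_k},Z_k)=H(Y_k|Z_k)-I(W_{d_k};Y_k|Z_k)\le T-1+a_{k,d_k}.
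\]
By symmetry, $\E\sum_{k\in S}a_{k,d_k}=La$. Hence $T\ge1-a$. As $Y_S$ determines $X$, we also get
\begin{equation}\label{eq:left}
\E\,H(X|W_U,Z_S)\le L(T-1+a).
\end{equation}
Write $Z=(Z_1,\dots,Z_K)$. The files $W_V$ can be decoded from $(X,Z)$, so $H(W_V|W_U,Z)\le H(X|W_U,Z_S)$. Given $U$, the set $V$ is a uniform $r$-subset of $[N]\setminus U$. Han's inequality and \eqref{eq:cache} therefore give
\begin{align*}
\E\,H(W_V|W_U,Z)&\ge\frac r{N-u}\,\E\,H(W_{[N]\setminus U}|W_U,Z)\\
&\ge\frac r{N-u}\big(N-u-K(M-ua)\big).
\end{align*}
Together with \eqref{eq:left}, this proves \eqref{eq:c1}.

Now let $D=N$, so that $V=[N]\setminus U$. Choose also a uniform user $k\notin S$ and put $n=d_k$. The pair $(k,n)$ is uniform on $[K]\times[N]$, and $k$ is independent of $U$. Let $Z_{-k}$ denote all caches except $Z_k$, and $W_{-n}$ all files except $W_n$. By \eqref{eq:cache} and \eqref{eq:left},
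\begin{equation}\label{eq:up}
\E\,H(X,Z_{-k}|W_U)\le(K-1)(M-ua)+L(T-1+a).
\end{equation}
On the other hand, $(X,Z_{-k})$ decodes $W_{-n}$, and $(X,Z_k)$ decodes $W_n$. Thus
\begin{align*}
H(X,Z_{-k}|W_U)&\ge I(W_V;X,Z_{-k}|W_U)\\
&=r-H(W_n|X,Z_{-k},W_{-n})\ \ge\ r-H(Z_k|Z_{-k},W_{-n}).
\end{align*}
For each $n$, the chain rule gives $\sum_kH(Z_k|Z_{-k},W_{-n})\le H(Z|W_{-n})\le1$. So the left side of \eqref{eq:up} is at least $r-1/K$, and
\[
LT\ge K-\frac1K-(K-1)M+\big((K-1)u-L\big)a .
\]
The last term is nonnegative, which proves \eqref{eq:c2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
We first show that the following points are achievable:
\[
Q_0=\Big(0,\frac KL\Big),\quad Q_1=\Big(\frac{N-u}K,1\Big),\quad Q_2=\Big(\frac NK,\frac LK\Big),\quad Q_3=(N,0).
\]
The points $Q_0$ and $Q_3$ were noted in Section~\ref{sec:model}, and $Q_1$ is Lemma~\ref{lem:mds}. The point $Q_2$ is the case $t=1$ of \eqref{eq:smk}, which we verify for completeness. Split each file into $K$ parts and let user $k$ store $W_1^k,\dots,W_N^k$. Assign to the pairs of users vectors $\mathbf v_{\{j,k\}}\in\F^L$, any $L$ of which are independent. The entries
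\[
\mathbf e_k=\sum_{j\ne k}\mathbf v_{\{j,k\}}\otimes\big(W_{d_k}^j-W_{d_j}^k\big)
\]
have length $L/K$ and form a balanced row, which takes time $L/K$. User $k$ solves for its $L$ differences and removes the cached terms.

For the converse, apply Lemma~\ref{lem:conv} with $r=1$. It gives $T\ge1-M/N$, which is the line through $Q_2$ and $Q_3$. It also gives
\[
LT\ge K-\frac{KM}{N-u}+\Big(\frac{Ku}{N-u}-L\Big)a .
\]
If $LN\le(K+L)u$, the coefficient of $a$ is nonnegative. Substituting $a\ge0$ and $a\ge1-T$ yields the first and second terms of \eqref{eq:A}. These are the lines through $Q_0,Q_1$ and through $Q_1,Q_2$. If $LN\ge(K+L)u$, the coefficient is nonpositive. Substituting $a\le M/N$ yields the first term of \eqref{eq:B}, which is the line through $Q_0,Q_2$. In both cases memory sharing meets the lower bound on all of $[0,N]$.

Finally, the schemes for $Q_0,Q_2,Q_3$ serve all request vectors. If all users want the same file, it can be sent in time $1$ along a vector orthogonal to no $\h_k$. So the point $Q_1$ for $D=2$ is also $1$-achievable, and $T_1^*=T_2^*$.
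\end{proof}

For $K=2$, Theorem~\ref{thm:full} reduces to the two-user tradeoff of \cite{MN,Tian}. For distinct requests, it shows that the envelope of \eqref{eq:smk} is optimal at every $M$ if and only if $N\ge2K-1$. In the setting of the first theorem of \cite{SK}, the whole tradeoff is the polygonal line through $(0,\frac N{N-1})$, $(\frac1N,1)$, $(1,1-\frac1N)$ and $(N,0)$.

\subsection{Problem Parameters: $N\le K<N+L$, $M\le N/(K(N-1))$}
We now allow fewer servers. Beyond $M=1/K$ we use the placement of \cite{GV}, and the task is to arrange its delivery into long balanced rows.

\begin{examp}
Let $K=N=4$, $L=2$ and $M=1/3$, with distinct requests. Each file has $12$ sub-files, and each user stores one sum for each triple of files. The $12$ stored sums that involve the file wanted by their owner give $12$ rows of three entries. Differences of the other four sums give $3$ rows of four entries. By \eqref{eq:count}, $T=(48-15)/24=11/8$. Memory sharing between the schemes of \cite{SK} and \cite{SMK} gives $13/9$, and the cut-set bound used in \cite{SK} is $4/3$. The next theorem shows that $11/8$ is optimal.
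\end{examp}

\begin{thm}\label{thm:seg}
Let $L<K$ and $N\le K\le N+L-1$, and suppose that every file is requested. Then
\begin{equation}\label{eq:s1}
T_N^*(M)=\frac{K(1-M)}L\qquad\text{for }0\le M\le\frac1K .
\end{equation}
If in addition $L\le N-2$, then
\begin{equation}\label{eq:s2}
T_N^*(M)=\frac1L\Big(K-\frac1K-(K-1)M\Big)\qquad\text{for }\frac1K\le M\le\frac N{K(N-1)} .
\end{equation}
\end{thm}
\begin{proof}
Lemma~\ref{lem:mds} with $D=N$ achieves $(\frac1K,\frac{K-1}L)$, which lies on both lines. By memory sharing, it remains to achieve the right endpoint of \eqref{eq:s2} when $L\le N-2$, and to prove the converse.

\emph{Placement.} Split $W_n$ into $P=K(N-1)$ sub-files $W^k_{n,i}$, with $k\in[K]$ and $i\in[N]\setminus\{n\}$. User $k$ stores $z_{k,i}=\sum_{n\ne i}W^k_{n,i}$ for each $i\in[N]$, so $M=N/P$.

Let $C_n$ be the class of users who request $W_n$. Then $1\le|C_n|\le K-N+1\le L$. Number the users so that each class is an interval. Choose nonzero $\beta_j$ that sum to $1$ over each class.

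\emph{Rows of the first kind.} There is one row for each pair $(k,i)$ with $i\ne d_k$. Each user $j\notin C_i$ has the entry $\beta_jW^k_{d_j,i}$, and $z_{k,i}$ is subtracted from the entry of user $k$. The row is balanced and has at least $N-1\ge L+1$ entries. There are $K(N-1)$ such rows, and each entry gives its user a new sub-file. Afterwards, a user in $C_n$ lacks only the $K-|C_n|$ sub-files
\[
\omega_{n,k}=W^k_{n,d_k},\qquad k\notin C_n .
\]

\emph{Rows of the second kind.} Set $\omega_{n,k}=0$ for $k\in C_n$, and write $z_k=z_{k,d_k}=\sum_n\omega_{n,k}$. For $t\in[K-1]$ put $b_{n,t}=\omega_{n,t}-\omega_{n,t+1}$. Since some $\omega_{n,k}$ is zero, the differences $b_{n,1},\dots,b_{n,K-1}$ determine all the missing sub-files of $W_n$.

We construct rows $t=1,\dots,K-1$ with three properties:
\begin{enumerate}
\item in row $t$ each class $C_n$ has at least one entry, and its entries sum to $b_{n,t}$;
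\item users $t$ and $t+1$ have entries in row $t$;
\item each user in $C_n$ has $K-|C_n|$ entries, which determine all the $b_{n,t}$.
\end{enumerate}
If $|C_n|=1$, its member gets $b_{n,t}$ in row $t$ for every $t$. Otherwise write $C_n=\{s+1,\dots,s+c\}$ with $c\ge2$. Call rows $s+1,\dots,s+c-1$ \emph{inner}; in these rows $b_{n,t}=0$. Call the other rows \emph{outer}. Their number is $K-c\ge N-1>c$. So we can choose distinct outer rows $t_1,\dots,t_c$, with $t_1=s$ if $s\ge1$ and $t_c=s+c$ if $s+c<K$. Choose also nonzero $\gamma_j$ with $\sum_{j\in C_n}\gamma_j=0$. The entries of the class are as follows.
\begin{itemize}
\item In row $t_i$, only user $s+i$ has an entry, namely $b_{n,t_i}$.
\item In any other outer row $t$, each $j\in C_n$ has the entry $\beta_jb_{n,t}$.
\item In the inner row $s+i$, each $j\in C_n$ has the entry $\gamma_j(b_{n,t_i}-b_{n,t_{i+1}})$.
\end{itemize}
Properties 1 and 2 hold by construction. Each member is absent from exactly $c-1$ rows. It learns one of $b_{n,t_1},\dots,b_{n,t_c}$ and all their consecutive differences, and it reads $b_{n,t}$ directly in the other outer rows. This proves property 3.

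Row $t$ now sums to $\sum_nb_{n,t}=z_t-z_{t+1}$. We balance it by subtracting $z_t$ from the entry of user $t$ and adding $z_{t+1}$ to the entry of user $t+1$. Both users can undo this from their caches. Each row has at least $N$ entries.

The whole table has $E=KP$ entries and $R=KN-1$ rows. By \eqref{eq:count},
\[
LT=K-\frac{KN-1}{K(N-1)}=K-\frac1K-(K-1)\frac N{K(N-1)} .
\]

\emph{Converse.} Lemma~\ref{lem:conv} applies with $D=N$, because $r=K-L<N$. Here $N-u=r$, so \eqref{eq:c1} gives $LT\ge K(1-M)+(Ku-L)a\ge K(1-M)$. This matches \eqref{eq:s1}, and \eqref{eq:c2} matches \eqref{eq:s2}.
\end{proof}

Taking $K=N$ and $M=1/N$ gives the second theorem of \cite{SK} for every $L<N$. That paper assumes distinct requests in order to capture the worst case. Its theorems are correct under that assumption, but the assumption cannot be dropped.

\begin{cor}
If $K=N$ and $2\le L<N$, then $T_1^*(1/N)>T_N^*(1/N)=(N-1)/L$.
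\end{cor}
\begin{proof}
A $1$-achievable pair is $(r+1)$-achievable, where $r=N-L$. Apply \eqref{eq:c1} with $u=1$ and $M=1/N$. Its right side is affine in $a\in[0,1/N^2]$, with endpoint values $N-\frac r{N-1}$ and $N-\frac L{N^2}-\frac rN$. Both exceed $N-1$, since $r\le N-2$ and $L+r=N$.
\end{proof}

For example, when $K=N=3$, $L=2$ and $M=1/3$, Theorem~\ref{thm:full} gives time $1$ for distinct requests and $11/9$ for arbitrary requests.

\subsection{Problem Parameters: $K=N$, $M\le1/(L+1)$}
With one server and $K=N$, the scheme of \cite{GV} takes time $(gN-1)/(g+1)$ at $M=1/g$. For $g>L$, we show that $L$ servers divide this time by $L$.

\begin{thm}\label{thm:near}
Let $K=N>L$, with distinct requests. For each integer $g$ with $L<g\le N$,
\[
T_N^*(1/g)\le\frac{gN-1}{L(g+1)} .
\]
Moreover, for $0\le M\le 1/(L+1)$,
\[
\frac{N(1-M)}L\le T_N^*(M)\le\Big(1+\frac1{L(L+2)}\Big)\frac{N(1-M)}L .
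\]
\end{thm}
\begin{proof}
As in \cite{GV}, split $W_n$ into $P=g\binom Ng$ sub-files $W^k_{n,A}$, where $k\in[N]$ and $A$ is a $g$-subset of $[N]$ containing $n$. User $k$ stores $z_{k,A}=\sum_{n\in A}W^k_{n,A}$ for every $g$-subset $A$, so $M=1/g$. The placement is symmetric in the files, so we may assume $d_k=k$.

For each $A$ and each $k\in A$, form a row with entries $W^k_{n,A}$ for the users $n\in A$, and subtract $z_{k,A}$ from the entry of user $k$. These $P$ balanced rows deliver all sub-files with $k\in A$.

Next, take a $(g+1)$-subset $B$. For $n,k\in B$, put $\omega_{n,k}=W^k_{n,B\setminus\{k\}}$ if $n\ne k$, and put $\omega_{k,k}=-z_{k,B\setminus\{k\}}$. Then $\sum_{n\in B}\omega_{n,k}=0$ for each $k$. Fix $k_0\in B$. For each $k\in B\setminus\{k_0\}$, form the balanced row in which user $n\in B$ has the entry $\omega_{n,k}-\omega_{n,k_0}$. User $n$ knows $\omega_{n,n}$, so it recovers every $\omega_{n,k}$. Over all $B$, these $g\binom N{g+1}=P\frac{N-g}{g+1}$ rows deliver the remaining sub-files.

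All rows have at least $g\ge L+1$ entries. We have $E=NP$ and $R=P\frac{N+1}{g+1}$, so \eqref{eq:count} gives the first claim. At $g=L+1$, the ratio of this time to $N(1-1/g)/L$ is less than $g^2/(g^2-1)=1+\frac1{L(L+2)}$. Memory sharing with $(0,N/L)$ gives the stated upper bound. The lower bound was proved for all $M$ in the converse part of Theorem~\ref{thm:seg}.
\end{proof}

\subsection{Problem Parameters: $N\ge K$, $M=(K-L)(N-L)/K$, Random Networks}
A channel use in Lemma~\ref{lem:row} serves $L+1$ users. To serve all $K$, the other $K-L$ users must cancel interference whose coefficients depend on the requests. We achieve this by caching combinations with \emph{indeterminate} coefficients and substituting values during delivery. The memory overhead is small for the same reason as in asymptotic interference alignment \cite{CJ}: multiplication by a variable barely enlarges a large box of monomials. Viewing an extension field as a vector space for alignment follows \cite{KJ,HC}.

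\begin{thm}\label{thm:rand}
Fix $N\ge K>L$ and $\varepsilon>0$. Let the network coefficients be independent and uniform in $\F_{2^m}$. With probability tending to one as $m\to\infty$, the optimal time for distinct requests satisfies
\[
T_K^*\Big(\frac{(K-L)(N-L)}K\Big)\le1+\varepsilon .
\]
\end{thm}
\begin{proof}
Put $q=2^m$, $r=K-L$ and $p=N-L$. In this proof $o(1)$ refers to $m\to\infty$. Split each file into $K$ equal parts, one for each cyclic interval $J$ of $r$ users. Only the users in $J$ cache information about the corresponding parts. We describe the scheme for one $J$, and write $S=[K]\setminus J$.

\emph{Placement.} For $k\in J$, let $\boldsymbol\Xi_k$ be a $p\times N$ matrix of indeterminates. There are $v=rpN$ indeterminates in total. Set $\Delta=\lfloor(m-\sqrt m)^{1/v}\rfloor$. Let $\mathcal P$ be the space of polynomials over $\F_2$ with degree less than $\Delta$ in each indeterminate. Cut the parts into blocks of $\Delta^v$ bits, and regard a block of $W_n$ as a polynomial $f_n\in\mathcal P$. For each block position, user $k\in J$ stores the $p$ polynomials
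\[
\boldsymbol\Xi_k\mathbf f,\qquad\mathbf f=(f_1,\dots,f_N)^{\mathsf T}.
\]
This takes at most $p(\Delta+1)^v$ bits. Each user belongs to $r$ intervals, so the cache size is at most $(1+o(1))rp/K$.

\emph{Delivery.} For $k\in J$, write $\h_k=\sum_{j\in S}c_{k,j}\h_j$. Let $\mathbf g_k\in\F^N$ be the row vector with $c_{k,j}$ in position $d_j$ for $j\in S$, with $1$ in position $d_k$, and with zeros elsewhere. Call a tuple $\mathbf A=(\mathbf A_k)_{k\in J}$ of $p\times N$ matrices over $\F$ \emph{good} if
\begin{enumerate}
\item $\mathbf g_k$ is in the row space of $\mathbf A_k$ for each $k\in J$, and
\item the substitution map $f\mapsto f(\mathbf A)$ from $\mathcal P$ to $\F$ is injective.
\end{enumerate}
Suppose that a good tuple exists. All parties take the first one in a fixed order. The servers send the vector $\mathbf x$ with $\h_j^{\mathsf T}\mathbf x=f_{d_j}(\mathbf A)$ for all $j\in S$. A user $k\in J$ then receives $y_k=\sum_{j\in S}c_{k,j}f_{d_j}(\mathbf A)$. By substituting $\mathbf A$ into its stored polynomials it obtains $\mathbf A_k\mathbf f(\mathbf A)$, and hence
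\[
\mathbf g_k\mathbf f(\mathbf A)-y_k=f_{d_k}(\mathbf A).
\]
By injectivity, all $K$ users recover their blocks. One channel use of $m$ bits thus gives each user $\Delta^v=(1-o(1))m$ bits, and the total time is $1+o(1)$.

\emph{Existence of a good tuple.} Fix $J$ and $\mathbf d$. Condition on $(\h_j)_{j\in S}$ being a basis, which has probability $1-O(1/q)$. The $c_{k,j}$ are then independent and uniform. Order the columns so that the $p$ files not requested by $S$ come first; these include $d_k$ for every $k\in J$. Take
\[
\mathbf A_k=\mathbf B_k\,[\,\mathbf I_p\mid\mathbf C_k\,].
\]
Here $\mathbf B_k$ is a uniform invertible $p\times p$ matrix, the row of $\mathbf C_k\in\F^{p\times L}$ indexed by $d_k$ is $(c_{k,j})_{j\in S}$, and its other rows are uniform. All these auxiliary choices are independent. Condition 1 holds by construction.

Over the random network and the auxiliary choices, $\mathbf A$ is distributed as a uniform point of $\F^v$ conditioned on its $r$ leading $p\times p$ blocks being invertible. That event has probability $1-O(1/q)$. By the Schwartz--Zippel lemma, a nonzero $f\in\mathcal P$ vanishes at a uniform point with probability at most $v\Delta/q$. Substitution is $\F_2$-linear, so condition 2 fails with probability at most
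\[
(1+o(1))\,2^{\Delta^v}\,v\Delta\,2^{-m}\le(1+o(1))\,v\Delta\,2^{-\sqrt m}=o(1).
\]
Hence the probability that the network admits no good tuple is $o(1)$. The number of pairs $(J,\mathbf d)$ does not depend on $m$. So, with probability $1-o(1)$, the network is in general position and good tuples exist for all pairs. Finally, serving an $o(1)$ fraction of each file by the scheme for $(0,K/L)$ reduces the cache size to $rp/K$ and keeps the time at $1+o(1)$.
\end{proof}

For comparison, let $K=N$ and $L=N-r$. Theorem~\ref{thm:rand} approaches unit delivery time with $M=r^2/N$, and $r=1$ is the point found in \cite{SK}. The envelope of \eqref{eq:smk} needs $M\ge r/2$ for unit time, while every scheme needs $M\ge r/N$ because $LT\ge N(1-M)$. For fixed $r$, the cache size $r^2/N$ therefore has the optimal order in $N$. We do not claim that the constant $r^2$ is optimal, and the construction requires very large fields.

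\section{Conclusions}\label{sec:concl}
For finite-field linear networks in general position, we found the complete memory-delay tradeoff with $K-1$ servers. For $L\le N-2$ and $N\le K<N+L$, with every file requested, we found its first two segments. The converses place no restriction on the coding, and they show that repeated requests can reduce or remove the gain of coded placement. For distinct requests in random networks over large binary extension fields, caching polynomials lets all users be served simultaneously. The remaining part of the tradeoff for $L\le K-2$ is open, including the least memory needed for unit delivery time.

\end{document}
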